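\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\tA}{\widetilde{\mathcal A}_\nu}
\newcommand{\Cd}{\mathsf C_\delta}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{An elementary proof and a correction of the error bounds for adaptive tubal rank-revealing tensor approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\sf r-TuRank} algorithm of Liu and Gu approximates an $n_1\times n_2\times n_3$ tensor by sampling each Fourier slice, block by block, until a computed singular value falls below a threshold. Their main theorem bounds the spectral and Frobenius errors with a constant that does not depend on $n_3$. A tensor with $2\times2$ slices shows that this statement is false: the constant must grow linearly with $n_3$. This paper proves the theorem with that correction. The proof uses one explicit trial approximation and one extra Gaussian column, and it needs no results from random matrix theory. It also covers the complex slices and the random stopping block, which the original argument does not treat. The original constant is recovered when $n_3$ is small relative to $\sqrt{n_2/b}$, where $b$ is the block size.
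\end{abstract}

\section{Introduction}

The t-product of Kilmer and Martin \cite{km} reduces the low tubal-rank approximation of a tensor to matrix approximation problems in the Fourier domain. These can be solved by the randomized SVD \cite{hmt} when the ranks are known. For a matrix of which only a singular value threshold is known, Liu and Yu \cite{ly} proposed a blocked rank-revealing method. Liu and Gu \cite{lg} extended it to tensors under the name {\sf r-TuRank}. Their main result \cite[Theorem 3.1]{lg} asserts that, under a gap condition, the error bounds \eqref{spec}--\eqref{frob} below hold with probability at least $1-\delta$ and with the constant
\begin{equation}\label{Cd}
\Cd=\frac{2e\sqrt b}{\delta}\Big(\sqrt{n_2-b}+\sqrt b+\sqrt{2\log(2/\delta)}\Big).
\end{equation}

The proof in \cite{lg} is the only one we know. It combines two approximation theorems of M.~Gu \cite[Theorems 3.4, 3.5]{gu}, a projector estimate adapted from Saibaba \cite{sa}, a deflation theorem \cite[Theorem 3.6]{ly}, and a tail bound \cite[Theorem 5.8]{gu} that rests on estimates for the extreme singular values of Gaussian matrices.

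However, three steps of that proof need repair. First, it claims that independent events, one for each slice and each of probability at least $1-\delta$, hold jointly with probability at least $1-\delta$. Second, it treats the index of the last block as fixed, although that index depends on the samples. Third, it applies a theorem for real matrices to complex slices. If $G$ is real Gaussian and $V$ is complex unitary, then $V^HG$ need not be standard Gaussian. The recent sharp analysis of the randomized SVD in \cite{ew} does not cover this situation either, since it assumes unitary invariance of the samples and oversampling.

This paper makes three contributions.
\begin{itemize}
\item We derive the error bounds from two short lemmas and a union bound (Theorem \ref{main}). No gap condition is needed. When the last blocks are prescribed, as in the argument of \cite{lg}, the constant is $16(b+1)m/(\pi\delta)$, where $m=\lceil(n_3+1)/2\rceil$. It does not depend on $n_2$, and it is always smaller than $m\Cd$. When the last blocks are random, $m$ is replaced by the expected number of sampled blocks.

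\item As a supplement, we show that under the gap condition the randomness of the last blocks costs only an absolute factor (Theorem \ref{stop}). Hence \cite[Theorem 3.1]{lg} always holds with $6m\Cd$ in place of $\Cd$, and it holds unchanged in an explicit range of $m$ (Corollary \ref{cor}).

\item We show that both bounds are false in general with the constant $\Cd$, and that a factor of order $m$ is necessary in the spectral bound (Section \ref{example}).
\end{itemize}

In what follows, $M^H$, $\Ran(M)$ and $\sigma_j(M)$ are the conjugate transpose, the range and the $j$-th largest singular value of $M$. We put $\sigma_j(M)=0$ when $j$ exceeds a dimension of $M$. The columns of ${\sf orth}(Y)$ form an orthonormal basis of $\Ran(Y)$. A Gaussian matrix or vector has independent \emph{real} standard normal entries.

\section{Preliminaries}

This section fixes the tensor norms and proves the two lemmas behind the error bounds.

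\subsection{Basic definitions}

For $\A\in\mathbb R^{n_1\times n_2\times n_3}$, let $\hA={\sf fft}_3(\A)$ be its unnormalized discrete Fourier transform along the third dimension. The frontal slices of $\hA$ are denoted by $\hA^{(i)}$. For $i\ge2$, the slices $\hA^{(i)}$ and $\hA^{(n_3-i+2)}$ are complex conjugates, so the first $m=\lceil(n_3+1)/2\rceil$ slices determine $\A$. The tensor norms satisfy
\begin{equation}\label{norms}
\|\A\|_2=\max_{1\le i\le n_3}\|\hA^{(i)}\|_2,\qquad
\|\A\|_F^2=\frac1{n_3}\sum_{i=1}^{n_3}\|\hA^{(i)}\|_F^2 .
\end{equation}
From matrix analysis \cite{hj} we use the Eckart--Young and Courant--Fischer theorems and Weyl's inequality $\sigma_{j+k}(X+Y)\le\sigma_j(X)+\sigma_{k+1}(Y)$.

\subsection{Randomized SVD without oversampling}\label{rsvd}

Let $M$ be a complex matrix with $n$ columns, singular values $\sigma_j$ and right singular vectors $v_1,\dots,v_n$. For integers $1\le b\le n$ and $q\ge0$, and for $G\in\mathbb R^{n\times b}$, put
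\begin{equation}\label{VW}
V=[v_1\ \cdots\ v_b],\quad W=M(I-VV^H),\quad R=(V^HG)^{-1},\quad B=(MM^H)^qM.
\end{equation}
Thus $\|W\|_2=\sigma_{b+1}$ and $\|W\|_F^2=\sum_{j>b}\sigma_j^2$. The polynomial $G\mapsto\det(V^HG)$ is nonzero, since it equals $1$ at the complex point $G=V$. Hence $R$ exists for almost every real $G$, and we assume that it does.

The randomized SVD computes $\tilde Q={\sf orth}(BG)$ and the SVD of $\tilde Q^HM$. Let $Z_\rho$ contain the first $\rho$ left singular vectors of $\tilde Q^HM$, and let $P_\rho$ be the orthogonal projector onto $\Ran(\tilde QZ_\rho)$.

The first lemma is a known estimate; compare \cite{gu,sa} and \cite[Theorem 2.3]{lg}. We prove it by writing down a competitor to $P_\rho M$, in the manner of Boutsidis, Drineas and Magdon-Ismail \cite{bdm}. The passage to the spectral norm is the argument of \cite[Theorem 3.4]{gu}.

\begin{lemma}\label{det}
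Let $1\le\rho\le b$, $\sigma_\rho>0$, $\gamma=\sigma_{b+1}/\sigma_\rho$ and $E=M-P_\rho M$. Then
\[
\|E\|_2^2-\sigma_{\rho+1}^2\ \le\ \|E\|_F^2-\sum_{j>\rho}\sigma_j^2\ \le\ \gamma^{4q}\|WGR\|_F^2 .
\]
\end{lemma}

\begin{proof}
Weyl's inequality gives $\sigma_j(E)\ge\sigma_{\rho+j}$. Summing the squares over $j\ge2$ proves the first inequality.

Let $x_j$ be the $j$-th column of $GR$. Since $V^HGR=I$, we have $x_j=v_j+(I-VV^H)x_j$. So for $j\le\rho$,
\[
y_j:=\sigma_j^{-2q}Bx_j=Mv_j+\sigma_j^{-2q}(WW^H)^qWx_j,
\qquad \|y_j-Mv_j\|_2\le\gamma^{2q}\|Wx_j\|_2 .
\]
The matrix $X=\sum_{j\le\rho}y_jv_j^H$ has rank at most $\rho$, and its columns lie in $\Ran(\tilde Q)$. Among all such matrices, $P_\rho M$ is closest to $M$ in the Frobenius norm. This follows from Eckart--Young and the identity
$\|M-\tilde QY\|_F^2=\|M-\tilde Q\tilde Q^HM\|_F^2+\|\tilde Q^HM-Y\|_F^2$. Therefore
\[
\|E\|_F^2\le\sum_{j=1}^n\|(M-X)v_j\|_2^2\le\gamma^{4q}\sum_{j\le\rho}\|Wx_j\|_2^2+\sum_{j>\rho}\sigma_j^2 .\qedhere
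\]
\end{proof}

The second lemma controls $\|WGR\|_F$. The idea of testing an inverse on an independent Gaussian vector is taken from Sankar, Spielman and Teng \cite{sst}. We append that vector to $G$ and rotate the enlarged matrix from the right. This works for complex $V$, and it does not require $WG$ and $V^HG$ to be independent.

We need two standard scalar estimates. Let $z\in\mathbb C^d$ be a unit vector, let $g\in\mathbb R^d$ be Gaussian, and let $x$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$ in the latter case. Then
\begin{equation}\label{ball}
\PP(|z^Hg|\le u)\le\frac{2u}{\sqrt\pi},\qquad \PP(|z^Hx|\le u)\le\frac{2u\sqrt d}{\sqrt\pi}.
\end{equation}
Indeed, the real or the imaginary part of $z$ has norm at least $1/\sqrt2$. So the two probabilities are at most $\PP(|g_1|\le\sqrt2u)$ and $\PP(|x_1|\le\sqrt2u)$. The density of $g_1$ is at most $1/\sqrt{2\pi}$. For $d\ge3$, the density of $x_1$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. For $d=2$ and $t\le1$, we have $\PP(|x_1|\le t)=\frac2\pi\arcsin t\le t$.

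\begin{lemma}\label{prob}
Let $V\in\mathbb C^{n\times b}$ have orthonormal columns, and let $W$ be any complex matrix with $n$ columns. Let $G\in\mathbb R^{n\times b}$ be Gaussian and $R=(V^HG)^{-1}$. Then for $C>0$,
\[
\PP\big(\|WGR\|_F>C\|W\|_F\big)\le\frac\beta C,\qquad\text{where}\quad \beta:=\frac{16(b+1)}{\pi}.
\]
\end{lemma}

\begin{proof}
We may assume $\|W\|_F=1$. Let $H=[g\ \ G]$, where $g$ is an independent Gaussian column. The kernel of $V^HH$ is spanned by the vector with blocks $1$ and $-RV^Hg$. Let $w$ be a unit vector in this kernel, and let $z$ be a leading right singular vector of $RV^H$. Then
\[
|w_1|^{-1}\ge\|RV^Hg\|_2\ge\|R\|_2\,|z^Hg| .
\]
Given $G$, \eqref{ball} shows that $|z^Hg|\ge\sqrt\pi/4$ with probability at least $1/2$. Since $\|WGR\|_F\le\|WH\|_F\|R\|_2$, it follows that
\begin{equation}\label{half}
\frac12\,\PP(\|WGR\|_F>C)\le\PP\Big(|w_1|\le\frac{4\|WH\|_F}{\sqrt\pi\,C}\Big).
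\end{equation}
Replace $H$ by $HO$, where $O$ is an independent, uniformly distributed real orthogonal matrix. This changes neither the law of $H$ nor the value of $\|WH\|_F$. It turns $w_1$ into $x^Tw$, where the first column $x$ of $O$ is uniform on the sphere of $\mathbb R^{b+1}$. Conditioning on $H$ and applying \eqref{ball}, we bound the right side of \eqref{half} by
\[
\frac{8\sqrt{b+1}}{\pi C}\,\EE\|WH\|_F\le\frac{8(b+1)}{\pi C},
\]
because $\EE\|WH\|_F^2=b+1$.
\end{proof}

\section{The tubal rank-revealing algorithm and its error bounds}

Algorithm \ref{alg} is the exact-arithmetic form of \cite[Algorithm 3.1]{lg}. We omit the intermediate orthogonalizations, which do not change the computed subspaces, and we write the deflated matrices explicitly.

\begin{algorithm}[ht]
\caption{({\sf r-TuRank}, \cite{lg})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A\in\mathbb R^{n_1\times n_2\times n_3}$, block size $1\le b\le n_2$, threshold $\tau>0$, integer $q\ge0$.
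\ENSURE The multi-rank $\{k_i\}$, the tubal rank $\nu$ and the approximation $\tA$.
\FOR{$i=1,\dots,m$}
\STATE Start with an empty matrix $Q^{(i)}$.
\FOR{$\ell=1,2,\dots$}
\STATE Put $M_\ell^{(i)}=(I-Q^{(i)}Q^{(i)H})\hA^{(i)}$ and draw a new Gaussian matrix $G\in\mathbb R^{n_2\times b}$.
\STATE Form $\tilde Q$ from $M=M_\ell^{(i)}$ and $G$ as in Section \ref{rsvd}.
\STATE Let $\rho$ be the number of singular values of $\tilde Q^HM$ that are at least $\tau$.
\STATE Append $\tilde QZ_\rho$ to $Q^{(i)}$. If $\rho<b$, leave the $\ell$-loop.
\ENDFOR
\STATE Let $k_i$ be the number of columns of $Q^{(i)}$, and put $\mathcal H^{(i)}=Q^{(i)}Q^{(i)H}\hA^{(i)}$.
\ENDFOR
\STATE Define all quantities for $i>m$ by conjugating those for $n_3-i+2$.
\RETURN $\{k_i\}$, $\nu=\max_ik_i$ and $\tA={\sf ifft}_3(\mathcal H)$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

Write $k_i=b(s_i-1)+\rho_i$ with $1\le\rho_i\le b$, so that $s_i$ is the last block that contributes to $Q^{(i)}$. Put
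\[
\widehat\sigma_j^{(i)}=\sigma_j(\hA^{(i)}),\qquad
\tilde\sigma_j^{(i)}=\sigma_j(M_{s_i}^{(i)}),\qquad
\tilde\gamma_i=\tilde\sigma_{b+1}^{(i)}/\tilde\sigma_{\rho_i}^{(i)}.
\]
If $k_i=0$, a case excluded in \cite{lg}, put $s_i=1$ and $\rho_i=\tilde\gamma_i=0$. For a constant $C$, the error bounds are
\begin{align}
\|\A-\tA\|_2^2&\le\max_{1\le i\le n_3}\Big[(\tilde\sigma_{\rho_i+1}^{(i)})^2+\tilde\gamma_i^{4q}C^2\sum_{j>b}(\tilde\sigma_j^{(i)})^2\Big],\label{spec}\\
\|\A-\tA\|_F^2&\le\frac1{n_3}\sum_{i=1}^{n_3}\Big[\sum_{j>\rho_i}(\tilde\sigma_j^{(i)})^2+\tilde\gamma_i^{4q}C^2\sum_{j>b}(\tilde\sigma_j^{(i)})^2\Big].\label{frob}
\end{align}

Consider the orthogonal projectors onto the first $b\ell$ columns of $Q^{(i)}$ and onto the first $b\ell$ left singular vectors of $\hA^{(i)}$. Let $\varepsilon_\ell^{(i)}$ be the spectral norm of their difference, with $\varepsilon_0^{(i)}=0$, and put $\eta_\ell^{(i)}=\varepsilon_{\ell-1}^{(i)}\|\hA^{(i)}\|_2$. The gap condition is
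\begin{equation}\label{gap}
\widehat\sigma_{k_i}^{(i)}-\widehat\sigma_{bs_i+1}^{(i)}>2\eta_{s_i}^{(i)}\qquad\text{for all $i$ with $k_i\ge1$}.
\end{equation}
Theorem 3.1 of \cite{lg} assumes \eqref{gap} and $\varepsilon^{(i)}_{s_i-1}<1$. It asserts \eqref{spec}--\eqref{frob} with $C=\Cd$, with probability at least $1-\delta$, together with the estimate \eqref{ratio} below. Since \eqref{gap} is itself a random event, we read this as saying that the event ``\eqref{gap} holds and a bound fails'' has probability at most $\delta$.

The total number of blocks sampled by the algorithm is
\[
N=\sum_{i=1}^m(\lfloor k_i/b\rfloor+1)\le mL,\qquad L:=\lfloor n_2/b\rfloor+1 .
\]

\begin{theorem}\label{main}
Let $0<\delta<1$ and $\beta=16(b+1)/\pi$.
\begin{enumerate}
\item[(a)] Fix indices $\ell_1,\dots,\ell_m$, and let $C\ge\beta m/\delta$. With probability at least $1-\delta$, the bounds \eqref{spec}--\eqref{frob} hold if $s_i=\ell_i$ for all $i\le m$.
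\item[(b)] Let $C\ge\beta\,\EE(N)/\delta$. With probability at least $1-\delta$, the bounds \eqref{spec}--\eqref{frob} hold.
\item[(c)] If \eqref{gap} holds and $k_i\ge1$, then
\begin{equation}\label{ratio}
\tilde\gamma_i\le\frac{\widehat\sigma_{bs_i+1}^{(i)}+\eta_{s_i}^{(i)}}{\widehat\sigma_{k_i}^{(i)}-\eta_{s_i}^{(i)}}<1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Block $s_i$ is orthogonal to the earlier blocks. So the error $\hA^{(i)}-\mathcal H^{(i)}$ is the matrix $E$ of Lemma \ref{det} for $M=M^{(i)}_{s_i}$ and $\rho=\rho_i$. By \eqref{norms}, conjugate symmetry and the first inequality of that lemma, both bounds follow once
\begin{equation}\label{slice}
\|\hA^{(i)}-\mathcal H^{(i)}\|_F^2-\sum_{j>\rho_i}(\tilde\sigma_j^{(i)})^2\le\tilde\gamma_i^{4q}C^2\sum_{j>b}(\tilde\sigma_j^{(i)})^2
\end{equation}
holds for all $i\le m$. A slice with $k_i=0$ satisfies its bounds trivially.

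Call a sampled block \emph{bad} if its matrices \eqref{VW} satisfy $\|WGR\|_F>C\|W\|_F$. By Lemma \ref{det}, \eqref{slice} holds unless block $s_i$ is bad, whatever the value of $\rho_i$. The earlier samples determine whether a block is sampled, and they determine its $V$ and $W$. Conditioning on them, we get from Lemma \ref{prob} that
\begin{equation}\label{cond}
\PP(\text{block $\ell$ of slice $i$ is bad})\le\frac\beta C\,\PP(\text{block $\ell$ of slice $i$ is sampled}).
\end{equation}
Summing over the $m$ pairs $(i,\ell_i)$ proves (a). Summing over all pairs $(i,\ell)$ proves (b).

For (c), note that $M_\ell^{(i)}$ differs from $\hA^{(i)}$ by a matrix of rank at most $b(\ell-1)$. It also differs by at most $\eta_\ell^{(i)}$ in norm from the matrix obtained by deleting the first $b(\ell-1)$ terms of the SVD of $\hA^{(i)}$. Weyl's inequality gives
\begin{equation}\label{weyl}
\widehat\sigma^{(i)}_{b(\ell-1)+j}\le\sigma_j(M_\ell^{(i)})\le\widehat\sigma^{(i)}_{b(\ell-1)+j}+\eta_\ell^{(i)} .
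\end{equation}
Taking $\ell=s_i$ with $j=b+1$ and $j=\rho_i$, and using \eqref{gap}, proves \eqref{ratio}.
\end{proof}

\begin{remark}\label{compare}
Since $\sqrt{2b\log(2/\delta)}>1$ and $2e>16/\pi$, the constant \eqref{Cd} satisfies
\begin{equation}\label{Lambda}
\Cd>\frac{\beta\Lambda}{\delta},\qquad \Lambda:=1+\frac{\sqrt{b(n_2-b)}}{b+1}.
\end{equation}
Inserting the missing union bounds into the argument of \cite{lg} would lead to $\mathsf C_{\delta/m}$ in case (a) and to $\mathsf C_{\delta/(mL)}$ in case (b). Theorem \ref{main} improves both by a factor of at least $\Lambda$. Moreover, (a) holds with $\Cd$ itself when $m\le\Lambda$. This includes every matrix ($n_3=1$) and the video tensors of \cite[Section 4.3]{lg}, for which $m=2$, $n_2=120$ and $b\in\{5,15\}$.
\end{remark}

\subsection{A supplement on the number of blocks}

Theorem \ref{main} already gives more than the repaired argument of \cite{lg}. We now show that, under the gap condition, the factor $\EE(N)$ can be replaced by $15m$. We use two estimates that involve no singular value gap. They are variants of \cite[Theorem 4.3]{gu} and \cite[Theorems 9.1, 9.2]{hmt}.

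\begin{lemma}\label{free}
In the notation of Section \ref{rsvd}, let $p=2q+1$ and $K\ge1+\|GR\|_2$. Then
\[
\sigma_j^p\le K\sigma_j(\tilde Q^HM)^p\quad(1\le j\le b),\qquad \|(I-\tilde Q\tilde Q^H)M\|_2^p\le K\sigma_{b+1}^p .
\]
\end{lemma}

\begin{proof}
Suppose $\sigma_j>0$. Let $x=GRc$, where $c$ is a unit vector supported on the first $j$ coordinates. Then $\|x\|_2\le K$, and $\|Bx\|_2\ge\sigma_j^p$ because $V^Hx=c$. H\"older's inequality in the basis $v_1,\dots,v_n$ gives
\[
\big(\|M^HBx\|_2/\|Bx\|_2\big)^p\ge\|Bx\|_2/\|x\|_2\ge\sigma_j^p/K .
\]
The vectors $Bx$ span a $j$-dimensional subspace of $\Ran(\tilde Q)$, so Courant--Fischer proves the first estimate.

Let $u$ be a unit vector orthogonal to $\Ran(\tilde Q)$. Then $u^HB=u^HB(I-GRV^H)$, and $I-GRV^H=(I-VV^H)(I-GRV^H)$. By Jensen's inequality, $\|u^HM\|_2^p\le\|u^HB\|_2\le\sigma_{b+1}^pK$.
\end{proof}

\begin{theorem}\label{stop}
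Let $0<\delta<1$ and $C\ge\max\{2\sqrt{bn_2},\,15\beta m/\delta\}$. With probability at least $1-\delta$, the bounds \eqref{spec}--\eqref{frob} hold if \eqref{gap} does.
\end{theorem}

\begin{proof}
Fix a slice and drop the index $i$. It suffices to show that the event ``\eqref{gap} holds and \eqref{slice} fails'' has probability at most $15\beta/C$. Put $p=2q+1$, $D=C/\sqrt b\ge2\sqrt{n_2}$ and $\alpha_\ell=\widehat\sigma_{b\ell+1}$. Call a sampled block $\ell$ \emph{critical} if
\[
\text{(i)}\ \ 2\eta_\ell<\alpha_{\ell-1}-\alpha_\ell,\qquad
\text{(ii)}\ \ \alpha_\ell^p\le D^{-2/3}\alpha_{\ell-1}^p,\qquad
\text{(iii)}\ \ \alpha_\ell^p<D^4\tau^p .
\]
These conditions are decided before the block is sampled. As in \eqref{cond}, the probability that one of the first $14$ critical blocks is bad is therefore at most $14\beta/C$. By Lemma \ref{prob} with $W=I$, the probability that some block has $\|GR\|_F>D^4/2$ is at most $2\beta L\sqrt{n_2}/D^4\le\beta/C$, where we used $L\le2n_2/b$.

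Assume now that no block has $\|GR\|_F>D^4/2$, so that Lemma \ref{free} applies to every block with $K=D^4$. Assume also that \eqref{gap} holds and \eqref{slice} fails. Then block $s$ is bad. It remains to show that it is among the first $14$ critical blocks.

Condition (i) for $\ell=s$ follows from \eqref{gap}, because $\widehat\sigma_k\le\alpha_{s-1}$.

Condition (ii) is trivial if $\alpha_s=0$. Otherwise put $r=\alpha_{s-1}/\alpha_s$. The left side of \eqref{slice} is at most $b\tilde\sigma_1^2$, and its right side is at least $(\tilde\sigma_{b+1}/\tilde\sigma_1)^{4q}C^2\tilde\sigma_{b+1}^2$. So its failure gives $(\tilde\sigma_1/\tilde\sigma_{b+1})^p>D$. By \eqref{weyl} and (i), $\tilde\sigma_1/\tilde\sigma_{b+1}\le(3r-1)/2\le r^{3/2}$. This proves (ii).

For (iii), apply Lemma \ref{free} and \eqref{weyl} to the first computed singular value below $\tau$. This gives $\alpha_s^p\le\widehat\sigma_{k+1}^p<D^4\tau^p$.

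Finally, suppose that there are critical blocks $\ell_1<\dots<\ell_{14}<s$, and put $\ell=\ell_{14}$. Block $\ell+1$ contributes a column, so $\|M_{\ell+1}\|_2\ge\tau$. By \eqref{weyl} and (i), $\sigma_{b+1}(M_\ell)\le\alpha_{\ell-1}\le\alpha_{\ell_{13}}$. Applying Lemma \ref{free}, then (ii) twelve times, and then (iii), we reach the contradiction
\[
\tau^p\le\|M_{\ell+1}\|_2^p\le D^4\alpha_{\ell_{13}}^p\le D^{-4}\alpha_{\ell_1}^p<\tau^p .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Theorem 3.1 of \cite{lg} holds for every tensor when $\Cd$ is replaced by $6m\Cd$. It holds with $\Cd$ itself whenever $\min\{\EE(N),15m\}\le\Lambda$.
\end{corollary}

\begin{proof}
We have $\Cd\ge2\sqrt{bn_2}$. By \eqref{Lambda} and Theorems \ref{main} and \ref{stop}, the statement therefore holds with the constant $\Cd\max\{1,\ \min\{\EE(N),15m\}/\Lambda\}$. It remains to note that $\EE(N)\le mL$ and $\min\{L,15\}\le6+3\sqrt{L-2}\le6\Lambda$.
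\end{proof}

\section{A counterexample to the original constant}\label{example}

Take $n_1=n_2=2$, $b=1$, $\tau=1/2$ and any $q\ge0$, and put $p=2q+1$. Let the first frontal slice of $\A$ be $\operatorname{diag}(1,c)$ with $0<c<1$, and let the other frontal slices be zero. Then every Fourier slice equals $\operatorname{diag}(1,c)$.

The first sampled direction in slice $i$ is $(1,c^p\xi_i)^T$. Here $\xi_1,\dots,\xi_m$ are ratios of independent standard normal variables, so they are independent standard Cauchy variables. Projecting out this direction leaves a matrix of rank one. Its squared spectral and Frobenius norms both equal
\begin{equation}\label{exact}
c^2+c^{2p}\,\frac{(1-c^2)\,\xi_i^2}{1+c^{2p}\xi_i^2}.
\end{equation}

Fix the samples and let $c\to0$. For all small $c$, every slice accepts its first direction and rejects its second. Then $k_i=s_i=\rho_i=1$ and $\varepsilon_0^{(i)}=0$, so all hypotheses of \cite[Theorem 3.1]{lg} hold. The right sides of \eqref{spec} and \eqref{frob} both equal $c^2+c^{2p}C^2$.

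Comparison with \eqref{exact} shows that, for all small $c$, \eqref{spec} fails if $\max_i|\xi_i|>C$, and \eqref{frob} fails if $\max_i|\xi_i|>\sqrt{n_3}\,C$. By Fatou's lemma,
\begin{align*}
\liminf_{c\to0}\ \PP\big(\text{the hypotheses hold and \eqref{spec} fails}\big)&\ge1-\Big(\frac2\pi\arctan C\Big)^m,\\
\liminf_{c\to0}\ \PP\big(\text{the hypotheses hold and \eqref{frob} fails}\big)&\ge1-\Big(\frac2\pi\arctan(\sqrt{n_3}\,C)\Big)^m .
\end{align*}
For fixed $C$, both right sides tend to $1$ as $n_3\to\infty$. So neither bound holds with a constant independent of $n_3$. For example, $\delta=0.1$ gives $\Cd<242$. With $n_3=1000$ and small $c$, the spectral bound with this constant fails with probability greater than $0.7$.

In general, a valid constant in \eqref{spec} must satisfy
\[
C\ge\tan\Big(\frac\pi2(1-\delta)^{1/m}\Big)\sim\frac{2m}{\pi\log\frac1{1-\delta}}\qquad(m\to\infty).
\]
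Thus the linear dependence on $m$ in Theorems \ref{main}(a) and \ref{stop} cannot be improved.

\section{Conclusion}

The error bounds for {\sf r-TuRank} follow from an explicit trial matrix, a rotation of the enlarged Gaussian sample and a union bound. The theorem of \cite{lg} cannot be proved exactly as printed, because its constant must grow with the number of slices. We have proved it in all cases with the constant $6m\Cd$, whose order in $m$ is optimal, and with the printed constant in the range given by Corollary \ref{cor}. We do not claim that the factor $6$ or that range is best possible.

\end{document}
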